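\documentclass{llncs}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}

\newcommand{\Cl}{\mathrm{Cl}}
\newcommand{\dep}{\mathrm{depth}}
\newcommand{\Num}{\mathit{Num}}
\newcommand{\Lst}{\mathit{Lst}}
\newcommand{\Sat}{\mathit{Sat}}
\newcommand{\Col}{\mathit{Col}}
\newcommand{\sel}{\mathit{sel}}
\newcommand{\val}{\mathit{val}}
\newcommand{\An}{\mathcal{A}}
\newcommand{\HH}{\mathcal{H}}

\title{How Hard Are the Instances of an Unsatisfiable Schema?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A schema in the sense of Echenim and Peltier denotes a family of formul{\ae}
indexed by terms with shared subterms. Deciding the individual instances of a
fixed schema can be NP-complete. It is shown that if all the instances are
unsatisfiable, then they all have resolution refutations of bounded width and
polynomial size, with defined atoms kept as variables and finitely many lemmata
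of the base theory used as axiom schemes. For propositional schemata over free
constructors, a dichotomy is proved: depending on the data types, either the size
is always linear, or the worst-case degree is exponential in the number of
symbols. For propositional schemata it is also shown that extended resolution
achieves a degree independent of the schema, and that polynomial-time
interpolants always exist, although Craig interpolation fails.
\end{abstract}

\section{Introduction}

We study the cost of refuting the members of an inductively defined family of
formul{\ae}. The families are the \emph{schemata} of Echenim and Peltier
\cite{EP}, which are indexed by numbers, lists, trees or other algebraic
structures. For instance, take lists of pairs of natural numbers, two
uninterpreted predicates $P,P'$, and the rules
\begin{align*}
\Col(\mathit{nil}) &\to \top,\\
\Col(\mathit{edge}(x,y,l)) &\to \Col(l)\wedge
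 \neg\bigl((P(x)\Leftrightarrow P(y))\wedge(P'(x)\Leftrightarrow P'(y))\bigr).
\end{align*}
A list $t$ describes a graph. All occurrences of a number receive the same truth
values, so $\Col(t)$ is satisfiable exactly when this graph is $4$-colourable.
Thus the instances of a single schema may have unbounded treewidth and form an
NP-complete problem.

A defined symbol can also express that $x$ is the least number satisfying a given
predicate. Hence another schema states that five numbers marked in this way are
pairwise joined by edges of the list. Its conjunction with $\Col$ is
unsatisfiable for \emph{every} list, and the procedure of \cite{EP} detects this.

What does such a verdict tell us about the individual formul{\ae}? Echenim and
Peltier name the analysis of proof procedures among the uses of schemata, so it
is natural to ask whether an unsatisfiable schema can generate formul{\ae} that
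are hard to refute. The soundness proof of their loop detection rule passes from
one instance to a smaller one, and does not construct a refutation of either.
Moreover, the number of terms handled simultaneously is controlled only by a well
quasi-order.

We show that the instances of an unsatisfiable schema always have resolution
refutations of bounded width. An instance with $n$ distinct subterms has a
refutation of size $O(n^K)$. For fixed data types and a fixed number of
parameters, $K=O(2^m)$, where $m$ bounds the number of defined symbols and base
formul{\ae} of each sort. This holds for every base theory, whose lemmata are
taken as axioms, and for the non-free constructors allowed in \cite{EP}. The
reason is a local-to-global property: if \emph{some} instance is locally
consistent, then \emph{another} instance, of the same depth, is satisfiable.

For propositional schemata over free constructors, we determine when the
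exponential degree is needed. Over numbers or words, linear size suffices. Over
lists of numbers or binary trees, the worst-case degree is $2^{\Theta(m)}$. Every
signature behaves in one of these two ways. The large degree disappears if the
prover may introduce definitions: for propositional schemata, extended resolution
needs a degree that depends only on the arity of the constructors.

The local-to-global property also yields interpolants. Two incompatible
propositional schemata need not be separated by a schema over their common
predicates. They are always separated by a polynomial-time test, even when their
own instance problems are NP-complete.

\subsection*{Related Work}

Aravantinos and Peltier \cite{AP} extract resolution refutations from tableaux
for propositional schemata over the natural numbers. In that setting Condoluci
\cite{Con} exhibits schematic clause sets with exponentially many clauses, all of
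them needed. We avoid this cost of clausification by keeping defined atoms as
variables. Instances over the natural numbers then have bounded pathwidth, and
the difficulty addressed here, which comes from sharing, does not arise.

Propositional schemata can express the automata on maximally shared DAGs of
Charatonik \cite{Ch}. For these automata, emptiness and membership are
NP-complete, and complementation fails \cite{Ch,ANR}. The idea of redirecting
arguments to a few low representatives of each state comes from the small-model
arguments for them and for negative set constraints \cite{Ch,CP,St}. Processing
terms by decreasing depth is the strategy of \cite{EP}, and also of \cite{BCGJV}.
These arguments start from a model or a run. Ours starts from a family of small
partial assignments, on a term that may have no model. To our knowledge, neither
the refutation bounds nor the separation theorem were known, even for DAG
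automata. A theorem in the same spirit, for a different model, is the regular
separability of well-structured systems \cite{CLMMKS}.

We use the known correspondence between pebble games, Datalog and resolution
width \cite{KV,AD}. Constraint problems of bounded width have short refutations
\cite{AO}, but the constraints of a schema need not have bounded width, as $\Col$
shows. Our lower bound applies the random restriction method of \cite{ALN} to a
composition with the index function, as in \cite{dRFJNP}. What is new there is
the encoding: one small schema must remain unsatisfiable on all terms, including
those that omit or repeat constraints. Interpolation by small circuits for
resolution is due to Kraj\'\i\v{c}ek \cite{Kr}.

The four theorems are stated in Section~\ref{sec:prop} and proved in the
Appendix.

\section{Schemata and Their Instances}\label{sec:def}

We recall the logic of \cite{EP}, in a notation suited to our purpose.

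Sorts are either \emph{inductive} or \emph{base} sorts. There are finitely many
\emph{constructors}, each with an inductive result sort and with arity at most
$r$, where $r\geq1$. The sorts occurring in their profiles are the \emph{node
sorts}, and $\sigma$ is their number. The values of the inductive sorts are
generated by the constructors from the elements of the base sorts.

A \emph{flat term} is a constructor applied to variables. We fix an equivalence
$\approx$ on flat terms, stable under substitution of variables for variables,
such that \emph{equivalent terms have the same set of variables}. Two values
$f(\bar a)$ and $g(\bar b)$ are equal iff $f(\bar a)\approx g(\bar b)$, where
distinct values are read as distinct variables. This is the decomposability
condition of \cite{EP}. It covers free and commutative constructors, among
others.

A \emph{base formula} $\alpha(x)$ is a first-order formula without constructors
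or defined symbols, whose only possible free variable is $x$, of a node sort. It
contains no term of an inductive sort other than $x$. If $x$ has an inductive
sort, it occurs only as an argument of function symbols and of predicates other
than equality. We allow $x$ not to occur at all.

Interpretations range over a fixed class, which specifies the base theory. Let
$\lambda$ be a sort-preserving map on the values of $I$ that is the identity on
base sorts. We write $\lambda(I)$ for the interpretation in which the symbols of
the base formul{\ae} apply $\lambda$ to their arguments first. As in \cite{EP},
the class is closed under this operation. Note that
\begin{equation}\label{eq:map}
\lambda(I)\models\alpha(v)\quad\text{iff}\quad I\models\alpha(\lambda(v)).
\end{equation}

There is a finite, ordered set of monadic \emph{defined symbols} on inductive
sorts. For each such symbol $d$ and each constructor $f$ of its sort, there is a
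rule $d(f(\bar x))\to\psi_{d,f}(\bar x)$. The right-hand side is a Boolean
combination of
\begin{itemize}
\item base formul{\ae} $\alpha(x_i)$ and $\alpha(f(\bar x))$;
\item equations $x_i\simeq x_j$;
\item atoms $d'(x_i)$, and atoms $d'(f(\bar x))$ with $d'<d$.
\end{itemize}
The rules determine the defined symbols in each interpretation. For non-free
constructors we assume, as in \cite{EP}, that the result does not depend on how a
value is written.

\begin{definition}
A \emph{schema} $\phi(A_1,\dots,A_p)$, with $p\geq1$, is a Boolean combination of
base formul{\ae} $\alpha(A_i)$, defined atoms $d(A_i)$ and equations
$A_i\simeq A_j$, given with its rules. It is \emph{unsatisfiable} if it is false
in every interpretation, for all values of the parameters $A_i$. It is
\emph{propositional} if all node sorts are inductive and all base formul{\ae} are
atoms $P(x)$ with $P$ uninterpreted.
\end{definition}

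The \emph{attributes} of a node sort are the defined symbols and the base
formul{\ae} of that sort in $\phi$ and its rules. Each node sort that is a base
sort also receives the attribute $\top$. A \emph{type} is a node sort together
with a truth assignment to its attributes. We write $Q$ for the set of types and
$m$ for the largest number of attributes of a sort. Thus $|Q|\leq\sigma2^m$.

\begin{definition}
An \emph{instance} of $\phi$ is a tuple $\bar t=(t_1,\dots,t_p)$ of terms of the
sorts of the parameters, built from constructors and from \emph{names}, which are
new constants of base sorts. It is \emph{satisfiable} if $\phi(\bar t)$ holds in
some interpretation in which distinct names denote distinct elements.
\end{definition}

A schema is unsatisfiable iff all its instances are. The \emph{nodes} of an
instance are its subterms, with equal subterms (modulo $\approx$) identified.
Their set is $V$, and $n=|V|$. The $t_i$ are the \emph{roots}, and the
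\emph{children} of $f(\bar u)$ are the entries of $\bar u$. Names and base
elements have depth $0$, and $\dep(f(\bar u))=1+\max_i\dep(u_i)$, with
$\max\emptyset=0$. The largest depth of a node is $D$.

\begin{definition}
There is a propositional variable $[\beta,u]$ for each node $u$ and each
attribute $\beta$ of its sort. The \emph{root constraint} is $\phi(\bar t)$. The
\emph{constraints at $u$} are the formul{\ae}
$d(u)\Leftrightarrow\psi_{d,f}(\bar u)$, for all $d$ and all ways of writing
$u=f(\bar u)$. In both cases, each atom $\beta(v)$ is read as $[\beta,v]$, and
each equation is replaced by its truth value. The clause set $\Cl(\phi,\bar t)$
is obtained by writing each constraint in conjunctive normal form, without new
variables.
\end{definition}

For a fixed schema, $\Cl(\phi,\bar t)$ has size $O(n)$. Our results hold for any
choice of the normal forms.

\section{Refutation Procedure}\label{sec:proc}

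The base theory enters through the following clauses.

\begin{definition}
A \emph{base lemma} is a non-tautological clause on variables $[\alpha,u]$, with
$\alpha$ a base formula, that is true in every interpretation whenever its nodes
are given arbitrary values of their sorts, distinct names receiving distinct
values.
\end{definition}

A base lemma involves neither the rules nor the structure of the nodes. Up to
renaming of nodes, a schema has only finitely many base lemmata on a given number
of nodes. A propositional schema has none.

Put
\[
W=r|Q|+p\qquad\text{and}\qquad K=(r+2)W .
\]
The procedure saturates under the rules of Figure~\ref{fig:rules}. A derivation
of the empty clause is called a \emph{$K$-refutation}.

\begin{figure}
\centering
\fbox{\begin{minipage}{0.94\textwidth}
\[
\textsc{Axiom: }\frac{}{\;C\;}\ \ C\in\Cl(\phi,\bar t)
\qquad\quad
\textsc{Lemma: }\frac{}{\;C\;}\ \ C\text{ a base lemma}
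\]
\[
\textsc{Resolution: }\frac{C\vee x\qquad C'\vee\neg x}{C\vee C'}
\]
\centering\emph{Every conclusion is non-tautological and mentions at most $K$ nodes.}
\end{minipage}}
\caption{Inference rules}\label{fig:rules}
\end{figure}

The rules are clearly sound. They generate at most $(3^mn)^K$ clauses, each of
width at most $mK$. For a fixed schema, saturation therefore takes polynomial
time. The \emph{size} of a refutation is its number of clauses.

\begin{example}
Consider the unsatisfiable conjunction in the Introduction. Suppose that five
given numbers are the marked ones, and fix their colours. Two of them have the
same colour. A pass along the list shows both that these two are adjacent and
that they are not. The resulting clauses mention the five numbers and a few nodes
around the current cell. Resolving over all choices of colours and numbers gives
a refutation of polynomial size. In contrast, the procedure cannot refute all the
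unsatisfiable instances of $\Col$ alone, unless $\mathrm{P}=\mathrm{NP}$.
\end{example}

\section{Properties of the Refutations}\label{sec:prop}

The first theorem holds for arbitrary schemata.

\begin{theorem}\label{th:main}
If an instance $\bar t$ of $\phi$ has no $K$-refutation, then $\phi$ has a
satisfiable instance $\bar s$, with $\dep(s_i)=\dep(t_i)$ for all $i$ and with at
most $W$ nodes of each depth. Consequently, if $\phi$ is unsatisfiable, every
instance has a $K$-refutation, of width at most $mK$ and size at most $(3^mn)^K$.
\end{theorem}

We next ask whether the degree has to grow with the schema. Consider a signature
of free constructors, all of whose sorts are inductive and inhabited. A sort $s$
\emph{leads to} $s'$ if some term of sort $s$ has a subterm, possibly itself, of
sort $s'$. The signature is \emph{wide} if there are a constructor
$f:s_1\times\dots\times s_k\to s$ and indices $i\neq j$ such that $s_i$ leads to
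$s$ and $s_j$ is infinite. Otherwise it is \emph{narrow}. Numbers, words over a
finite alphabet and tuples of these are narrow. Lists of numbers and binary trees
are wide.

\begin{theorem}\label{th:dich}
Fix a signature of free constructors with inductive, inhabited sorts.
\begin{enumerate}
\item If it is narrow, the instances of every unsatisfiable propositional schema
have resolution refutations of size $O(n)$.
\item If it is wide, there are unsatisfiable propositional schemata $\phi_a$
$(a\geq1)$, with one parameter, $O(a)$ attributes and size $a^{O(1)}$, such that
infinitely many instances of $\phi_a$ require resolution refutations of size
\[
n^{4^a/40-o(1)} .
\]
No bound on the width is assumed. For lists of $8$-tuples of numbers, $\phi_a$
has $m\leq2a+10$.
\end{enumerate}
\end{theorem}

Thus, for one-parameter propositional schemata with at most $m$ attributes per
sort, the worst-case degree is $2^{\Theta(m)}$ on every wide signature. It is
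$\Theta(2^m)$ on the last signature mentioned, so the exponent $K$ is optimal
there up to a constant factor.

\emph{Extended resolution} may introduce new variables that abbreviate Boolean
combinations of earlier ones. This removes the dependence of the degree on $m$.

\begin{theorem}\label{th:er}
For every unsatisfiable propositional schema $\phi$ there is a constant $c_\phi$
such that all instances have extended resolution refutations of size at most
$c_\phi\,n^{2r+O(1)}$. The constant hidden in $O(1)$ is absolute.
\end{theorem}

We finally turn to interpolation.

\begin{example}
Over the natural numbers, let $d(x)$ state that $P$ holds on $0,\dots,x$, and let
$d'(x)$ state the same for $P'$. The schema $\phi=d(A)\wedge\neg P(B)$ can be
made true exactly when $A<B$, and $\psi=d'(B)\wedge\neg P'(A)$ exactly when
$B<A$. So $\phi\wedge\psi$ is unsatisfiable. A Craig interpolant would contain no
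uninterpreted predicate, so its defined symbols would be ultimately periodic,
with some common period $e>0$. For large $i$ it would have the same value at
$(i,i+e)$ and at $(i+e,i)$. Hence no schema is an interpolant.
\end{example}

\begin{theorem}\label{th:int}
Let $\phi(\bar A)$ and $\psi(\bar A)$ be propositional schemata such that
$\phi\wedge\psi$ is unsatisfiable. There is an algorithm with the following
behaviour. Its input is an instance $\bar t$, together with the values on its
nodes of the uninterpreted predicates common to $\phi$ and $\psi$. It runs in
time polynomial in $n$. It accepts if these values extend to a model of
$\phi(\bar t)$, and rejects if they extend to a model of $\psi(\bar t)$.
\end{theorem}

A DAG automaton \cite{Ch} is a nondeterministic tree automaton whose runs must
give equal states to equal subterms. To translate it into a schema, encode the
states by private predicates and let one defined symbol check the transitions.

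\begin{corollary}
Any two disjoint languages recognized by DAG automata are separated by a set that
is decidable in time polynomial in the size of the DAG. In particular, if a
language and its complement are both recognized by DAG automata, then the
language is in $\mathrm{P}$.
\end{corollary}

\section{Conclusion}

Sharing allows one schema to describe an NP-complete family of formul{\ae}. We
have shown that it does not allow an unsatisfiable schema to describe a family
that is superpolynomially hard for resolution, relative to the base theory. Its
effect is on the degree of the polynomial. For propositional schemata over free
constructors, the worst-case degree is either one or exponential in the number of
symbols, according to the data types.

Two questions remain open. We do not know whether the optimal degree for a given
schema is computable, nor whether one can decide if two incompatible schemata
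have an interpolant that is itself a schema.

\appendix

\section{Proof of Theorem \ref{th:main}}

A \emph{typing} is a partial map giving nodes types of their sorts. It assigns
truth values to the variables of the nodes in its domain. A typing is
\emph{consistent} if it falsifies no base lemma, satisfies the root constraint
when it is defined on all roots, and satisfies the constraints at $u$ when it is
defined on $u$ and its children.

\begin{definition}
A \emph{strategy} is a nonempty set $\HH$ of consistent typings with at most $K$
nodes each, closed under restriction, such that for every $g\in\HH$ with fewer
than $K$ nodes and every node $u$, some extension of $g$ in $\HH$ is defined on
$u$.
\end{definition}

The first lemma is the argument of \cite{AD}, with nodes in place of variables.

\begin{lemma}\label{lem:game}
An instance without a $K$-refutation has a strategy.
\end{lemma}
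\begin{proof}
Let $\HH$ consist of the typings with at most $K$ nodes that falsify no derivable
clause. It contains the empty typing and is closed under restriction. Its members
are consistent, since $K\geq\max(r+1,p)$.

Let $g\in\HH$ have fewer than $K$ nodes, and let $u$ be a new node. Assign the
variables of $u$ one at a time, so as to falsify no derivable clause. If both
values of the next variable $x$ failed, they would falsify derivable clauses
$C\vee x$ and $C'\vee\neg x$. The resolvent would be false under the current
assignment, and would mention at most $K$ nodes. It would thus be derivable, a
contradiction. \qed
\end{proof}

We now select a few representatives of each type, as low as the strategy permits.

\begin{lemma}\label{lem:anchor}
Every strategy $\HH$ has a member $g^*$, with domain $\An$ of size at most
$r|Q|$, with the following property. If $g\in\HH$ extends $g^*$ and is defined on
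a node $y\notin\An$, then $\An$ contains $r$ nodes of type $g(y)$ and of depth at
most $\dep(y)$.
\end{lemma}
\begin{proof}
Among the members of $\HH$ with at most $r$ nodes of each type, choose $g^*$ to
maximize the sum of $D+1-\dep(u)$ over its domain. Let $g$ and $y$ be as in the
statement. If $\An$ has fewer than $r$ nodes of type $g(y)$, add $y$. If one of
these nodes is deeper than $y$, replace it by $y$. Either operation gives a
restriction of $g$, hence a member of $\HH$, and increases the sum. \qed
\end{proof}

The nodes of $\An$ are called \emph{anchors}. Unfolding a set of nodes may
multiply their number by $r$. The next lemma shows that, when representatives are
available, one new argument per unfolded node is enough to keep these nodes
distinct.

\begin{lemma}\label{lem:rewire}
Let $Y$ be a finite set of typed elements, and let $Z_0,T\subseteq Y$. Suppose
that for each $y\in Y\setminus Z_0$, the set $Z_0$ has $r$ elements of the type
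of $y$. Let $L$ be a set of pairwise inequivalent flat terms over $Y$. Then there
are a set $Z$, with $Z_0\subseteq Z\subseteq Y$, and for each $u\in L$ an
injective, type-preserving map $\rho_u$ from the arguments of $u$ to $Z$, such
that
\begin{enumerate}
\item $|Z|\leq|Z_0|+|L|$;
\item the terms $\rho_u(u)$, for $u\in L$, are pairwise inequivalent;
\item if $u$ has an argument in $T$, then so does $\rho_u(u)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We let $Z$ grow from $Z_0$ and treat the terms in rounds. A term is \emph{ready}
if all its arguments are in the current $Z$. In round $0$ we treat every ready
term $u$, by taking the identity for $\rho_u$.

In each later round, choose an untreated term $u$. It is not ready, so it has an
argument $y\notin Z$. Choose $y$ in $T$ if possible, and add it to $Z$. There are
two cases.
\begin{itemize}
\item Some untreated terms are now ready. Treat all of them with the identity.
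The term $u$ may remain untreated.
\item No untreated term is ready. Treat $u$ alone. Let $\rho_u$ fix its arguments
in $Z$, and send the others to distinct elements of $Z_0$ that have the same
types and are not arguments of $u$. There are enough such elements, because $u$
has at most $r$ arguments.
\end{itemize}
After the round, again no untreated term is ready.

Each later round adds one element and treats at least one term, which gives (1).
Every term produced in such a round contains the element added in that round, and
no term produced earlier does. Since equivalent terms have the same arguments,
terms from different rounds are inequivalent. Within a round, either the terms
are unchanged or there is only one. This gives (2). Finally, suppose that $u$ is
changed and has an argument in $T$. By the choice of $y$, it has such an argument
in $Z$, and $\rho_u$ fixes it. This gives (3). \qed
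\end{proof}

\subsection*{Main proof}

Take $\HH$, $g^*$ and $\An$ from Lemmata \ref{lem:game} and \ref{lem:anchor}.

\paragraph{Descending through the instance.}
For $h=D,\dots,0$ we construct a set $P_h$ of nodes and a typing $g_h\in\HH$ such
that:
\begin{itemize}
\item $|P_h|\leq W$, and all nodes of $P_h$ have depth at most $h$;
\item $P_h$ contains all anchors of depth at most $h$;
\item $g_h$ extends $g^*$ and has domain $\An\cup P_h$.
\end{itemize}
Let $P_D$ consist of the anchors and the roots, and let $g_D$ be any extension of
$g^*$ to this set in $\HH$. Write $L_h$ for the set of nodes of depth $h$ in
$P_h$.

Let $h\geq1$. Extend $g_h$ to a typing $g'_h\in\HH$ that is also defined on the
children of the nodes in $L_h$. This requires at most $W+W+rW=K$ nodes. Put
$Z_0=P_h\setminus L_h$. Let $Y$ consist of $Z_0$ and these children, typed by
$g'_h$, and let $T$ be the set of nodes of depth $h-1$ in $Y$. Write each node of
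$L_h$ as a flat term over its children.

A node $y\in Y\setminus Z_0$ has depth less than $h$. It is not an anchor, since
all anchors of such depth lie in $Z_0$. Lemma~\ref{lem:anchor} gives $r$ anchors
of the same type and of no greater depth, and these lie in $Z_0$. So
Lemma~\ref{lem:rewire} applies. Let $P_{h-1}$ be the resulting set $Z$, and let
$g_{h-1}$ be the restriction of $g'_h$ to $\An\cup P_{h-1}$. Then
$|P_{h-1}|\leq|Z_0|+|L_h|=|P_h|$, and the other conditions are immediate.

Put $V'=L_0\cup\dots\cup L_D$. A node that enters one of the sets $P_h$ stays in
them, with the same type, until $h$ equals its depth, and it never returns
afterwards. Hence each $P_h$ is contained in $V'$, and each $u\in V'$ has a
well-defined type $\tau(u)$. By Lemma~\ref{lem:anchor}, $\tau(u)$ is the type of
some anchor.

\paragraph{Choosing the base interpretation.}
Consider the clause that negates the values given by $g_0$ to all base attributes
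on $\An\cup P_0$. It is falsified by $g_0$, so it is not a base lemma. It
mentions every name in $P_0$, thanks to the attribute $\top$. There are therefore
an interpretation $I$ and values $\nu(u)$, for $u\in\An\cup P_0$, such that $\nu$
is injective on names and $\nu(u)$ has in $I$ the base attributes prescribed by
$\tau(u)$.

\paragraph{Building the new instance.}
We define a value $\hat u$ for each $u\in V'$, by increasing depth. For
$u\in L_0$, put $\hat u=\nu(u)$. For $u\in L_h$ with $h\geq1$ and
$\rho_u(u)=f(y_1,\dots,y_k)$, put $\hat u=f(\hat y_1,\dots,\hat y_k)$. Here the
$y_i$ belong to $P_{h-1}$.

By induction and Lemma~\ref{lem:rewire}(3), we have $\dep(\hat u)=\dep(u)$. In
particular, nodes of different depths have different images. By induction and
Lemma~\ref{lem:rewire}(2), so do distinct nodes of the same depth. Thus
$u\mapsto\hat u$ is injective.

For each $u\in V'$ of an inductive sort, choose an anchor $u'$ of type $\tau(u)$
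and put $\lambda(\hat u)=\nu(u')$. Let $\lambda$ fix all other values. By
\eqref{eq:map}, every $\hat u$ has in $\lambda(I)$ the base attributes prescribed
by $\tau(u)$.

The same holds for the defined symbols, by induction on the depth and then on the
ordering of these symbols. Indeed, let $u\in L_h$. The typing $g'_h$ satisfies
the constraints at $u$. The map $y\mapsto\widehat{\rho_u(y)}$ on the children of
$u$ is injective and, by the induction hypothesis, preserves types. So each atom
in the rule for $d(\hat u)$ has in $\lambda(I)$ the value that $g'_h$ gives to
the corresponding atom in the rule for $d(u)$.

Finally, $g_D$ satisfies the root constraint, and the types of the roots and the
equalities between them are preserved. Hence
$\lambda(I)\models\phi(\hat t_1,\dots,\hat t_p)$. The corresponding instance has
the required depths, and has at most $|L_h|\leq W$ nodes of depth $h$. The bounds
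on width and size were noted in Section~\ref{sec:proc}. \qed

\section{Proof of Theorem \ref{th:dich}}

We begin with narrow signatures. Let $X_h$ be the set of nodes of depth at most
$h$ that are roots or are children of a node of depth greater than $h$.

\begin{lemma}\label{lem:narrow}
On a narrow signature, $|X_h|$ is bounded in terms of the signature and $p$.
\end{lemma}
\begin{proof}
View a root as a tree, without sharing. Its positions of infinite sort form a
subtree that is closed under taking parents. Suppose that this subtree branches
at a position of sort $s$. Since the signature is narrow, no argument of infinite
sort at this position leads to $s$. Hence the branching positions along any
branch have distinct sorts, and there are at most $r^\sigma$ branches.

A node of infinite sort in $X_h$ is the first node of depth at most $h$ on one of
these branches, for one of the $p$ roots. The number of terms of finite sorts
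depends only on the signature. \qed
\end{proof}

For wide signatures we need a succinct family of formul{\ae} of large resolution
width.

\begin{lemma}\label{lem:tseitin}
For $a\geq1$, let $k=4\cdot4^a$ and $M=128\cdot4^a$. There is an unsatisfiable
set $F$ of clauses
\[
F_j=\bigvee_{i=1}^{8}\bigl(z_{v(j,i)}\Leftrightarrow\varepsilon(j,i)\bigr)
\qquad(0\leq j<M)
\]
on variables $z_1,\dots,z_k$, where the $\varepsilon(j,i)$ are truth values, such
that every resolution refutation of $F$ contains a clause with at least $4^a/5$
variables. The values $\varepsilon(j,i)$ and the bits of $v(j,i)$ are given by
formul{\ae} of size $a^{O(1)}$ in the bits of $j$.
\end{lemma}
\begin{proof}
Take the Margulis--Gabber--Galil multigraph on $(\mathbb{Z}/2^a\mathbb{Z})^2$. It
has an edge from $(x,y)$ to each of
\[
(x+2y,y),\quad(x+2y+1,y),\quad(x,y+2x),\quad(x,y+2x+1).
\]
It is $8$-regular, and its second eigenvalue is at most $5\sqrt2$
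\cite[Section~8]{HLW}. So it is connected, and any set containing between one
third and two thirds of the vertices is left by at least
$(8-5\sqrt2)\cdot\frac29\cdot4^a>4^a/5$ edges.

Let $F$ be its Tseitin formula. There is one variable per edge. At each vertex,
$128$ clauses state that the sum over the eight edge ends is even, except at the
origin, where it is odd. By the width theorem for Tseitin formul{\ae} \cite{BW},
every refutation has a clause containing all the edges that leave some set of the
above size. That argument uses only the meaning of the vertex constraints, so
loops and parallel edges do not affect it.

The index $j$ consists of a vertex and seven signs. The edges and the eighth sign
are obtained from it by a bounded number of additions, subtractions, comparisons
and parities. These have formul{\ae} of polynomial size. \qed
\end{proof}

\paragraph{The schema $\phi_a$.}
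Let $f$, $s$ and $s_j$ witness that the signature is wide. Since $s_j$ is
infinite, it leads to a sort $s'$ that has a nontrivial context $S[x]$ from $s'$
to $s'$. Using $f$, we obtain a term $B[x,l]$ of sort $s$ in which $x:s'$ and
$l:s$ occur once each and no other variable occurs. Fix ground terms $o:s'$ and
$e:s$, and put
\[
\underline{i}=S^i[o],\qquad
C[x_1,\dots,x_8,l]=B[x_1,B[x_2,\dots B[x_8,l]\dots]] .
\]
We call the terms $\underline i$ \emph{numerals}.

On $s'$ we use uninterpreted predicates $G,\sel,\val$, and $2a+3$ further
predicates that encode an integer $c(y)$ in binary. On $s$ we use a predicate
$G'$, and $2a+8$ predicates that encode an integer $c'(y)$. The two main defined
symbols are specified by pattern matching:
\begin{align*}
\Num(y)\equiv{}& G(y)\wedge\Bigl(y=o\ \vee\
   \bigl(y=S[x]\wedge\Num(x)\wedge c(y)=c(x)+\sel(y)\bigr)\Bigr),\\
\Lst(y)\equiv{}& G'(y)\wedge\Bigl(\bigl(y=e\wedge c'(y)=0\bigr)\ \vee\
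   \bigl(y=C[\bar x,l]\wedge\Lst(l)\wedge{}\\
 &\qquad\bigl[c'(y)=c'(l)\vee
   \bigl(c'(y)=c'(l)+1\wedge\Sat(c'(l),\bar x)\bigr)\bigr]\bigr)\Bigr).
\end{align*}
Addition is over the integers, and $\Sat(j,\bar x)$ abbreviates
\[
j<M\ \wedge\
\bigwedge_{i=1}^8\bigl(\Num(x_i)\wedge\sel(x_i)\wedge c(x_i)=v(j,i)\bigr)
\ \wedge\ \bigvee_{i=1}^8\bigl(\val(x_i)\Leftrightarrow\varepsilon(j,i)\bigr).
\]
The schema is $\phi_a=\Lst(A)\wedge c'(A)=M$.

To obtain rules of the permitted form, we add two kinds of auxiliary defined
symbols. First, for each non-variable subterm $\pi$ of $o,e,S,C$, one symbol
tests whether its argument matches $\pi$. The patterns are linear, so this needs
only the corresponding tests on the children. Second, let $x$ be a variable of
such a subterm $\pi=g(\pi_1,\dots,\pi_q)$, occurring in $\pi_i$, and let $\beta$
be one of the attributes of the previous paragraph, of the sort of $x$. We add a
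symbol $\beta^{\pi,x}$ with the rule
\[
\beta^{\pi,x}(g(y_1,\dots,y_q))\to\beta^{\pi_i,x}(y_i),
\qquad\text{where }\beta^{x,x}=\beta,
\]
and with value $\bot$ on the other constructors. All auxiliary symbols precede
$\Num$ and $\Lst$ in the ordering.

In a given instance, the rules make each auxiliary atom equal either to a
constant or to one fixed non-auxiliary atom. In the latter case we call it a
\emph{copy} of that atom. Every atom is also a copy of itself.

The schema has $O(a)$ attributes and size $a^{O(1)}$. For lists of $8$-tuples of
numbers, we take for $o,S,e,C$ the four constructors themselves. No auxiliary
symbol is then needed, and $m\leq2a+10$.

\begin{lemma}\label{lem:unsat}
The schema $\phi_a$ is unsatisfiable.
\end{lemma}
\begin{proof}
Suppose that it has a model. The terms satisfying $\Num$ form an initial segment
of the numerals. Along this segment $c$ never decreases, and it increases at each
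nonzero numeral satisfying $\sel$. So for each $v$, at most one term satisfies
$\Num$, $\sel$ and $c=v$. Let $z_v$ be the value of $\val$ at this term if it
exists, and false otherwise.

Follow the recursion of $\Lst$ from $A$ down to $e$. The counter $c'$ goes from
$M$ to $0$ in steps of $0$ or $1$. Hence for each $j<M$, $\Sat(j,\bar x)$ holds
for some $\bar x$, and so $\bar z$ satisfies $F_j$. This contradicts the
unsatisfiability of $F$. \qed
\end{proof}

For $b\geq2$ and $1\leq v\leq k$, let $J_v=\{(v-1)b+1,\dots,vb\}$. We build a
term $t_b$, starting from $e$. For $j=0,\dots,M-1$ in this order, and for every
tuple in $J_{v(j,1)}\times\dots\times J_{v(j,8)}$, apply $C$ to the numerals of
this tuple and to the term built so far. The resulting subterms are the
\emph{cells} of group $j$. For fixed $a$, the instance $t_b$ has $n=\Theta(b^8)$
nodes.

\begin{lemma}\label{lem:lower}
Fix $a$, and let $w=\lceil4^a/5\rceil$. Every resolution refutation of
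$\Cl(\phi_a,t_b)$ has size $\Omega((b/\log b)^w)$.
\end{lemma}
\begin{proof}
Choose $i_v\in J_v$ uniformly and independently for $v=1,\dots,k$. In group $j$,
call \emph{selected} the cell whose tuple is $(i_{v(j,1)},\dots,i_{v(j,8)})$.
Define a random substitution $\theta$ as follows.
\begin{itemize}
\item $G$ and $\Num$ are true exactly on $\underline0,\dots,\underline{kb}$, and
$\sel$ is true exactly on the numerals $\underline{i_v}$. For $i\leq kb$, the
value $c(\underline i)$ is the number of $v$ with $i_v\leq i$.
\item $G'$ and $\Lst$ are true exactly on $e$ and on the cells. On these terms,
$c'$ counts the selected cells built so far, including the current one.
\item $[\val,\underline{i_v}]$ is replaced by $z_v$. The other variables
$[\val,\underline i]$ with $1\leq i\leq kb$ receive independent uniform truth
values.
\item All remaining uninterpreted atoms are false. Each auxiliary atom is
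replaced by its constant value, or by the image of the atom it copies.
\end{itemize}

Under $\theta$, the constraint for $\Lst$ at the selected cell of group $j$
becomes equivalent to $F_j$. Every other constraint becomes true. In particular,
the guards $G$ and $G'$ ensure this at nodes that are neither among the listed
numerals nor among $e$ and the cells. So the image of each initial clause is
either valid or a weakening of some $F_j$.

Resolution is closed under substituting constants and variables for variables. A
refutation $\Pi$ of the instance thus yields a refutation of $F$, each clause of
which is contained in a non-valid clause $\theta(E)$ with $E\in\Pi$. Call $E$
\emph{large} if $\theta(E)$ is non-valid and has at least $w$ variables. By
Lemma~\ref{lem:tseitin}, for every $\theta$, some clause of $\Pi$ is large.

Fix $E\in\Pi$, and put $\ell=\lceil w\log_2b\rceil$. Let $X$ be the set of
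$i\in\{1,\dots,kb\}$ such that $E$ contains a copy of $[\val,\underline i]$.
\begin{itemize}
\item If $|X|\geq\ell+k$, then at least $\ell$ of these variables receive
independent random values. So $\theta(E)$ is non-valid with probability at most
$2^{-\ell}\leq b^{-w}$.
\item If $|X|<\ell+k$, note that $z_v$ occurs in $\theta(E)$ only if $i_v\in X$.
So $\theta(E)$ has at least $w$ variables with probability at most
$2^k((\ell+k)/b)^w$.
\end{itemize}
In both cases $E$ is large with probability $O((\log b/b)^w)$. The union bound
gives the result. \qed
\end{proof}

\subsection*{Main proof}

Suppose that the signature is narrow. Start with the clauses of the root
constraint. For $h=D,\dots,1$, add the clauses of the constraints at the nodes of
depth $h$, and eliminate the variables of these nodes by Davis--Putnam
resolution. The constraints not yet added do not contain these variables, so
unsatisfiability is preserved and the empty clause is eventually derived. Stage
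$h$ involves only nodes of $X_h\cup X_{h-1}$. By Lemma~\ref{lem:narrow} it takes
a bounded number of steps, and there are $D\leq n$ stages. This proves (1).

Point (2) follows from Lemmata \ref{lem:unsat} and \ref{lem:lower}, since
$(b/\log b)^w=n^{w/8-o(1)}$. \qed

\section{Proof of Theorem \ref{th:er}}

The idea is to carry out the descent of Theorem~\ref{th:main} inside the
refutation, with extension variables pointing to the current nodes. We write $c$
for constants that depend only on $\phi$. Fix one way of writing each node as
$f(\bar u)$, and order $V$ by nondecreasing depth. An assignment to all variables
gives every node a type. In this section, the \emph{anchors} are the first $r$
nodes of each type, or all of them if there are fewer.

The \emph{$h$-profile} of a set of typed nodes of depth at most $h$ is a pair of
multisets: the types of its nodes of depth $h$, and the types of its other nodes.
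It is \emph{realizable} if it is the $h$-profile of a set of values of depth at
most $h$ in some interpretation.

\begin{lemma}\label{lem:profile}
Let $h\geq1$ and take the data of Lemma~\ref{lem:rewire}. Regard the elements of
$L$, $T$ and $Y\setminus T$ as having depth $h$, $h-1$ and less than $h-1$
respectively. Suppose that each $u\in L$ has a type that satisfies the rules,
given the types of its arguments, and has an argument in $T$ if $h>1$. If the
$(h-1)$-profile of $Z$ is realizable, then so is the $h$-profile of $L\cup Z_0$.
\end{lemma}
\begin{proof}
Take distinct values realizing $Z$, and evaluate the terms $\rho_u(u)$ on them.
The results are distinct and have depth $h$. Redefine the uninterpreted
predicates at these results according to the types of the terms $u$. This changes
no type at a smaller depth. Since each $\rho_u$ is injective and type-preserving,
the rules give the defined symbols the required values. \qed
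\end{proof}

A \emph{pointer} is a family of extension variables $\pi_u$, for
$u\in V\cup\{\bot\}$, for which the clauses stating that exactly one of them is
true have been derived. The following pointers can each be defined, with these
clauses, in $c\,n^{O(1)}$ steps:
\begin{itemize}
\item a fixed node, or $\bot$;
\item the $i$-th child of a given pointer, or $\bot$ if there is none;
\item one of at most $c$ given pointers, chosen according to at most $c$
variables;
\item the $j$-th node $\alpha_{q,j}$ of type $q$, for $j\leq r$, or $\bot$ if
there is none.
\end{itemize}
For the last kind, we define counters that run along $V$ and count the nodes of
type $q$ up to $r$. Induction along $V$ then derives, within the same bound, two
facts for each node $u$. If $\alpha_{q,j}=u$, then $u$ has type $q$ and, when
$j>1$, $\alpha_{q,j-1}$ is an earlier node. If $u$ has type $q$, then $u$ is one
of the $\alpha_{q,j}$, or $\alpha_{q,r}$ is an earlier node.

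A \emph{flag at stage $h$} is an extension variable stating one of the following:
that two pointers are equal, that a pointer is $\bot$, that it has a given type
or constructor, or that its depth is greater than $h$, equal to $h$, equal to
$h-1$, or smaller.

\begin{lemma}\label{lem:cases}
Let $\Gamma$ be a clause on the flags of $j$ pointers. Suppose that, for each
tuple of values of these pointers, $\Gamma$ follows from the constraints that
involve only the nodes in the tuple. Then $\Gamma$ is derivable in
$c\,n^{j+O(1)}$ steps.
\end{lemma}
\begin{proof}
From the definitions and the clauses of the pointers, derive the value of each
flag under each value of its one or two pointers. This value is a constant, or a
function of the variables of one node. For each of the $(n+1)^j$ tuples, a
derivation of bounded size now shows that the tuple implies $\Gamma$. Resolve
these implications with the clauses $\bigvee_u\pi_u$. \qed
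\end{proof}

\subsection*{Main proof}

For $h=D,\dots,0$ we define $W$ pointers, whose values other than $\bot$ form a
set $P_h$. At stage $h$ we use these pointers, their children, the anchor
pointers, and all their flags. The number of these flags is bounded in terms of
$\phi$. We derive the following statement, which is a Boolean function of the
flags:
\begin{quote}
$\mathrm{Inv}_h$: all nodes of $P_h$ have depth at most $h$, every anchor of
depth at most $h$ belongs to $P_h$, and the $h$-profile of $P_h$ is not
realizable.
\end{quote}
At each stage we first derive these facts about the flags:
\begin{enumerate}
\item Equality of pointers is an equivalence respected by all flags. Each pointer
other than $\bot$ has exactly one type, one constructor and one depth flag.
\item A node of depth $h$ in $P_h$ has the children that its constructor
requires. They have depth less than $h$, and one has depth $h-1$ if $h>1$. The
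types of the node and its children satisfy the rules.
\item Two nodes of depth $h$ in $P_h$ are equal iff they are equivalent flat
terms over their children.
\item For a node of depth less than $h$ that is not an anchor, there are $r$
distinct anchors of the same type and of depth less than $h$.
\end{enumerate}
Each fact concerns at most $2r+2$ pointers. Facts 1--3 follow from
Lemma~\ref{lem:cases}. Fact 4 follows by the same case analysis from the two
facts derived for the anchor pointers.

Let $P_D$ consist of the roots and the anchors. The roots are fixed nodes and
satisfy the root constraint. A realization of the $D$-profile of $P_D$ would
therefore give a model of $\phi$. So $\mathrm{Inv}_D$ is a consequence of the
root constraint and of boundedly many facts about the flags, and it can be
derived.

Let $h\geq1$. Every valuation of the flags that satisfies $\mathrm{Inv}_h$ and
Facts 1--4 describes data $Y,Z_0,T,L$ as in the proof of Theorem~\ref{th:main},
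whose elements are classes of equal pointers. These data satisfy the hypotheses
of Lemmata \ref{lem:rewire} and \ref{lem:profile}. Fix one resulting set $Z$ for
each such valuation. It has at most $W$ elements. Define the pointers of
$P_{h-1}$ by cases on the flags, so that they list $Z$. For the other valuations,
let them be $\bot$.

The flags of a pointer defined by cases agree with those of the pointer chosen.
This is derived by a case analysis on at most four pointers. By
Lemma~\ref{lem:profile} and the inclusion $Z_0\subseteq Z$, each of the above
valuations then implies $\mathrm{Inv}_{h-1}$. There are boundedly many
valuations, so $\mathrm{Inv}_{h-1}$ is derived in a bounded number of further
steps.

A propositional instance has no node of depth $0$. Hence $\mathrm{Inv}_0$ implies
that $P_0$ is empty. The empty profile is realizable, so we reach a
contradiction. There are at most $n+1$ stages, each of size $c\,n^{2r+O(1)}$.
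\qed

\section{Proof of Theorem \ref{th:int}}

Rename the defined symbols so that $\phi$ and $\psi$ share none, and let $K$ be
the constant of the schema $\phi\wedge\psi$.

The algorithm lists all consistent typings of $\bar t$ for $\phi$ that have at
most $K$ nodes and agree with the given values of the common predicates. It then
repeatedly deletes a typing if one of its restrictions has been deleted, or if it
has fewer than $K$ nodes and no remaining extension to some node. It accepts iff
some typing remains. This is the usual local consistency test \cite{KV}, and it
takes time $n^{O(K)}$ for fixed schemata.

If the given values extend to a model of $\phi(\bar t)$, the typings induced by
this model are never deleted. So the algorithm accepts.

Suppose now that the values extend to a model $J$ of $\psi(\bar t)$, and that the
algorithm accepts. Complete each remaining typing by giving the attributes of
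$\psi$ the values they have in $J$. This is well defined, since both sides agree
on the common predicates. The completed typings are consistent for
$\phi\wedge\psi$, and they inherit closure under restriction and the extension
property. They thus form a strategy for $\phi\wedge\psi$. The main proof of
Theorem~\ref{th:main} builds a model of $\phi\wedge\psi$ from this strategy,
contrary to the hypothesis. \qed

\end{document}
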